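# A LOG LOG CONDITION FOR THE CONSISTENCY OF LOGSPLINE SPECTRAL ESTIMATES OF GAUSSIAN SERIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A logspline model with equally spaced knots is fitted to the periodogram of a stationary Gaussian series whose spectral measure may have lines, poles, zeros and a singular continuous part. The number of knots tends to infinity more slowly than the sample size. Let $f$ be the density of the absolutely continuous part. The estimate is shown to be consistent at almost every frequency if $\log^+\log^+(1/f)$ is integrable. For splines of degree three or more, the iterated logarithm cannot be replaced by a function of smaller order. For linear splines no such condition is needed at frequencies where $f>0$. The usual pointwise rate is attained inside any band on which the spectrum is smooth and positive, whatever the spectrum may be elsewhere.

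**Keywords.** Almost everywhere convergence; one-sided approximation; polynomial splines; spectral measure; Whittle likelihood.

## 1. INTRODUCTION

Consider a real stationary time series $X_t$ with spectral measure $\mu$, so that

$$\operatorname{cov}(X_t,X_{t+u})=\int_{(-\pi,\pi]}e^{iu\lambda}\,d\mu(\lambda),\qquad d\mu=f\,d\lambda+d\mu_s,$$

where $\mu_s$ is singular. Kooperberg, Stone and Truong (1995a) estimate $\varphi=\log f$ by the spline that maximizes the Whittle likelihood. They obtain its $L_2$ rate of convergence for Gaussian series in which $\mu_s=0$ and $f$ is smooth and bounded away from zero.

This fit is nonlinear, and its value at one frequency depends on the entire periodogram. It is therefore natural to ask how badly the spectrum must behave at some frequencies to spoil the estimate at the others. The existing theory does not seem to address this question. Kooperberg, Stone and Truong (1995b) handle lines by enlarging the model. Huang and Su (2021) obtain rates for penalized estimates when $f$ is bounded away from zero and infinity. Cattaneo, Feng and Shigida (2024) give uniform results for spline M-estimates of smooth functions from independent data.

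Two neighboring questions have been studied. Least squares spline approximations to an integrable function converge almost everywhere, even for arbitrary knots with mesh tending to zero (Passenbrunner and Shadrin, 2014). If the Whittle criterion is instead optimized over autoregressions, almost everywhere convergence under Szegő's condition $\log f\in L_1$ is a form of the nonlinear Carleson problem. See Máté, Nevai and Totik (1991) for convergence in the Cesàro sense, and Bessonov and Nicolau (2026) and Denisov (2026) for recent work.

We show that the relevant condition for logsplines is the integrability of $\log^+\log^+(1/f)$. It gives consistency at almost every frequency for all nondeterministic Gaussian series and many deterministic ones. For cubic and higher degree splines it cannot be weakened: there are series with $0<f\le1$ almost everywhere whose estimates tend to infinity, along a subsequence, at almost every frequency. Linear logsplines, like local averages of the periodogram, do not fail in this way.

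The second logarithm arises because a trough of depth $L$ in $\log f$ can force a positive, geometrically decaying wave into the fit. This wave extends over a number of knot intervals of order $\log L$. The resulting condition has the same form as that in the theorem of Levinson (1940) on majorants of analytic functions, which is not used here.

## 2. STATEMENT OF RESULTS

### 2.1 *Preliminaries*

Functions and measures on $(-\pi,\pi]$ are extended periodically to the line. The observations are $X_0,\dots,X_{T-1}$.

CONDITION 1. *The series is stationary and Gaussian, and $f$ is not almost everywhere zero.*

CONDITION 2. $\displaystyle\int_{-\pi}^{\pi}\log^+\log^+\{1/f(\lambda)\}\,d\lambda<\infty.$

Nothing is assumed about $\mu_s$. Condition 2 allows a zero as deep as $\exp\{-\exp(|\lambda|^{-a})\}$ with $a<1$.

Write $p=k+\gamma$, where $k\ge0$ is an integer and $0<\gamma\le1$. A function is $p$-smooth if its $k$th derivative is Hölder continuous with exponent $\gamma$. Set $\omega(x)=\min(x^2,|x|)$, and note that $E|Y|\le\{E\omega(Y)\}^{1/2}+E\omega(Y)$.

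### 2.2 *Polynomial Splines*

Fix a degree $m\ge1$, let $K=K_T$ be a positive integer and set $h=\pi/K$. The knots $t_j$, $j\in\mathbb Z$, are either all multiples of $h$, or all multiples of $h$ that are not multiples of $\pi$. The results hold for both choices.

A spline is a $C^{m-1}$ function that is a polynomial of degree at most $m$ on each cell $A_j=[t_j,t_{j+1})$. Let $B_j$ be the B-spline supported on $[t_j,t_{j+m+1}]$, normalized so that $\sum_jB_j=1$ (de Boor, 1978). Let $S$ be the space of even splines with period $2\pi$. With $m=3$ and the second choice of knots, $S$ is the cubic spline space of Kooperberg, Stone and Truong (1995a).

CONDITION 3. $K\to\infty$ *and* $K/T\to0$.

### 2.3 *Maximum Likelihood Estimation*

Let $I_T(\lambda)=(2\pi T)^{-1}|\sum_te^{-i\lambda t}X_t|^2$ be the periodogram. Let $\sigma_T$ put mass $2\pi/T$ at each $\lambda_k=2\pi k/T$ that is not a multiple of $2\pi$, and set $d\mu_T=I_T\,d\sigma_T$. The measure $\mu_T$ does not depend on the mean of the series, which we take to be zero.

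The logspline estimate $\widehat\varphi=\widehat\varphi_T$ maximizes the Whittle log-likelihood

$$\ell(g)=-\int_{(-\pi,\pi]}g\,d\sigma_T-\int_{(-\pi,\pi]}e^{-g}\,d\mu_T,\qquad g\in S.$$

Under Conditions 1 and 3, it almost surely exists and is unique for large $T$. Indeed, all $I_T(\lambda_k)$ are almost surely positive, and a nonzero $g\in S$ cannot vanish on the support of $\sigma_T$. Thus $\ell$ is strictly concave and tends to $-\infty$ along every ray.

### 2.4 *Expected Log-Likelihood Function*

Let $\varphi_K^*$ maximize the limiting expected log-likelihood

$$\Lambda(g)=-\int_{-\pi}^{\pi}g\,d\lambda-\int_{(-\pi,\pi]}e^{-g}\,d\mu,\qquad g\in S.$$

By the same argument, $\varphi^*_K$ exists and is unique when $\mu$ has full support, as it does under Condition 2.

### 2.5 *Convergence*

THEOREM 1. *Under Conditions* 1–3, *for almost every* $\lambda$,

$$\varphi_K^*(\lambda)\to\varphi(\lambda)\qquad\text{and}\qquad E|\widehat\varphi(\lambda)-\varphi(\lambda)|\to0.$$

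*If $\varphi$ is integrable, then also $\int_{-\pi}^\pi|\varphi_K^*-\varphi|\to0$ and $E\int_{-\pi}^\pi|\widehat\varphi-\varphi|\to0$.*

The next result shows that Condition 2 is sharp for every sequence $K_T$ satisfying Condition 3.

THEOREM 2. *Let $m\ge3$ and let $K_T$ satisfy Condition* 3. *Let $\Phi$ be a nonnegative, nondecreasing function on $[1,\infty)$ with $\Phi(x)=o(\log\log x)$ as $x\to\infty$. There are a stationary Gaussian series with*

$$\mu_s=0,\qquad 0<f\le1\ \text{ a.e.},\qquad\int_{-\pi}^\pi\Phi(1/f)\,d\lambda<\infty,$$

*and a sequence of values of $T$ along which, with probability one, both $\varphi^*_{K_T}(\lambda)$ and $\widehat\varphi_T(\lambda)$ tend to $+\infty$ for almost every $\lambda$.*

THEOREM 3. *Let $m=1$ and assume Conditions* 1 *and* 3. *Then $\widehat\varphi(\lambda)\to\varphi(\lambda)$ in probability for almost every $\lambda$ such that $f(\lambda)>0$.*

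Theorem 1 covers $m=2$, but we do not determine whether Condition 2 can be weakened in that case. The last result does not use Condition 2.

THEOREM 4. *Assume Conditions* 1 *and* 3. *Suppose that $d\mu=e^\varphi d\lambda$ on an open interval $U$, where $\varphi$ is $p$-smooth on $U$ and $0<p\le m+1$. For each compact $U_0\subset U$ there is a $c>0$ such that*

$$\sup_{\lambda\in U_0}E\,\omega\{\widehat\varphi(\lambda)-\varphi(\lambda)\}=O\left(K/T+K^{-2p}+e^{-cK}\log T\right).$$

COROLLARY. *If, in Theorem* 4, *$K$ is of exact order $T^{1/(2p+1)}$, then*

$$\sup_{\lambda\in U_0}E|\widehat\varphi(\lambda)-\varphi(\lambda)|=O(T^{-p/(2p+1)}).$$

## 3. PROOFS

We first bound the error on one cell by a weighted sum of discrepancies in the data, and then estimate these discrepancies for the periodogram. Theorems 1, 3 and 4 follow in Section 3.3, and Theorem 2 is proved in Section 3.4. The letters $c$ and $C$ denote positive constants whose values may change.

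The periodization of $B_i(\lambda)+B_i(-\lambda)$ belongs to $S$, and all the measures above are symmetric. Hence the likelihood equations may be written as integrals over the line:

$$\int B_ie^{-\varphi_K^*}d\mu=\int B_i\,d\lambda,\qquad \int B_ie^{-\widehat\varphi}d\mu_T=\int B_i\,d\sigma_T=\int B_i\,d\lambda+O(1/T),\tag{1}$$

uniformly in $i\in\mathbb Z$.

### 3.1 *The Local Inequality*

Let $\xi$ be a locally finite measure on the line and $v$ a bounded measurable function. On $A_j$, set

$$H(\lambda)=\frac1h\Big\{\xi([t_j,\lambda))-\int_{t_j}^\lambda v\Big\},\qquad d_j^2=H(t_{j+1})^2+\frac1h\int_{A_j}H^2 .$$

Divide $A_j$ into $N$ equal half-open intervals $\Delta$, and set

$$D_j=\max_\Delta|\log\{\xi(\Delta)/h\}|,\qquad \delta_j=\min(1,d_j^2)(1+D_j).$$

For a spline $u$, set $G_j=\sup_{A_j}|u|$. Any cell may be labelled $A_0$.

The proof below uses slowly varying exponential weights, a device familiar from least squares projections (Douglas, Dupont and Wahlbin, 1975). It requires no preliminary bound on the size of $u$, because the likelihood equations themselves bound the measure $e^{-u}d\xi$.

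LEMMA 1. *Given $M\ge1$, there are $N$, $\epsilon>0$ and $C$, depending only on $m$ and $M$, with the following property. Suppose that $M^{-1}\le v\le M$, that $0\le r\le\epsilon$, and that $u$ is a spline satisfying*

$$\Big|\int B_i\,(e^{-u}d\xi-v\,d\lambda)\Big|\le rh,\qquad i\in\mathbb Z.$$

*Then, for every integer $R\ge0$,*

$$\omega(G_0)\le C\Big\{r^2+\sum_{|j|\le R}e^{-\epsilon|j|}\delta_j+e^{-\epsilon R}\max_{|j|\le R+m}G_j\Big\}.$$

*In particular, if $u$ is bounded, then*

$$\omega(G_0)\le C\Big\{r^2+\sum_je^{-\epsilon|j|}\delta_j\Big\}.\tag{2}$$

PROOF. Rescale so that $h=1$; the cells then have length 1 or 2. Write $u=\sum c_iB_i$ and $d\nu=e^{-u}d\xi$, and take $\epsilon\le1$.

Consider one cell $A$ and drop its index. By the equivalence of norms on polynomials, $G\le C\int_A|u|$ and $\sup_A|u'|\le CG$. Also $|c_i|\le CG$ for the $m+1$ B-splines that do not vanish on $A$. Since these B-splines sum to one on $A$, the hypothesis gives

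$$\nu(A)\le C.\tag{3}$$

Each $\Delta$ contains a point at which $e^{-u}\le\nu(\Delta)/\xi(\Delta)\le Ce^D$. Hence, with $C$ independent of $N$,

$$u\ge-C-D-CG/N\quad\text{on }A.\tag{4}$$

Since $uv\ge M^{-1}|u|-2Mu^-$, we can fix $N$ so large that $\int_Auv\ge cG-C(1+D)$. The inequality $ue^{-u}\le De^{-u}+e^{-D}$ gives $\int_Au\,d\nu\le CD+N$. Therefore

$$Y:=\int_Au\,(v\,d\lambda-d\nu)\ge cG-C(1+D).\tag{5}$$

If $x$ and $y$ lie in the first and last thirds of $\Delta$, then $\xi(\Delta)\ge|\Delta|/(3M)+H(y)-H(x)$. Average this over $x$ and $y$, and note that $\xi(A)\le2M+d$. It follows that, for every $N$, there are positive constants $c_N\le1$ and $C_N$ such that

$$d\le c_N\quad\text{implies}\quad D\le C_N.\tag{6}$$

Now let $q$ be a polynomial of degree at most $m$. If $G$ is at most a given constant, integration by parts yields

$$\int_Aq\,(v\,d\lambda-d\nu)=\int_Aq(1-e^{-u})v\,d\lambda+O\big(d\sup_A|q|\big).\tag{7}$$

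By (7) when $G\le1$, and by (3) in general,

$$\Big|\int_Aq\,(v\,d\lambda-d\nu)\Big|\le C\min(1,G+d)\sup_A|q|.\tag{8}$$

We claim also that

$$Y\ge c\,\omega(G)-C\delta.\tag{9}$$

If $d>c_N$, this follows from (5). If $d\le c_N$ and $G$ exceeds a large constant, it follows from (5) and (6). In the remaining case, (7) with $q=u$ gives $Y\ge cG^2-CGd\ge cG^2/2-Cd^2$.

Set $w_j=e^{-\epsilon|j|}$ and $s=\sum_{i=-R-m}^Rw_ic_iB_i$. For $|j|\le R$, the restriction of $s-w_ju$ to $A_j$ is a polynomial bounded by $C\epsilon w_jG_j$. Since $G\min(1,G+d)\le2\omega(G)+\delta$, it follows from (8) and (9) that

$$\int_{A_j}s\,(v\,d\lambda-d\nu)\ge w_j\{(c-C\epsilon)\omega(G_j)-C\delta_j\},\qquad|j|\le R.$$

By (3), the integral over the remaining cells is at most $Ce^{-\epsilon R}\max_{|j|\le R+m}G_j$ in absolute value. On the other hand, the hypothesis and $r\le\epsilon$ give

$$\Big|\int s\,(v\,d\lambda-d\nu)\Big|\le Cr\sum_{|j|\le R}w_jG_j\le C\sum_{|j|\le R}w_j\{\epsilon\,\omega(G_j)+r^2/\epsilon\}.$$

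None of these constants depends on $\epsilon$. For small $\epsilon$, the terms $C\epsilon w_j\omega(G_j)$ can therefore be absorbed, and the result follows. □

### 3.2 *The Periodogram*

In this section, distances are taken modulo $2\pi$ and integrals are over one period. Write $\|Y\|=(EY^2)^{1/2}$, and set

$$\kappa_j(\lambda)=\min\Big\{1,\frac{h}{T\operatorname{dist}(\lambda,A_j)^2}\Big\},\qquad a_j=\frac1h\int\kappa_j\,d\mu,\qquad b_j=\frac1h\inf_{\Delta'}\mu(\Delta').$$

The infimum is over intervals $\Delta'\subset A_j$ of length $h/(6N)$.

LEMMA 2. *Assume Condition* 1, *and let $T/K$ exceed a constant depending on $N$. Let $s$ be a spline with $|s|\le M$, and let $d\xi=e^{-s}d\mu_T$. Then*

$$\|D_j\|\le C\{1+\log^+a_j+\log^+(1/b_j)\}.\tag{10}$$

*Let $f_0$ be even and periodic, with $0\le f_0\le M$. If $v=f_0e^{-s}$, then*

$$\|d_j^2\|\le C(K/T+\beta_j+\beta_j^2),\qquad\text{where }\ \beta_j=\frac1h\int\kappa_j\,d\rho,\quad\rho=|\mu-f_0\,d\lambda|.\tag{11}$$

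*Here $C$ depends only on $m$, $M$ and $N$. Moreover, for fixed $\mu$, $\sup_j\|D_j\|=O(\log T)$.*

PROOF. Let $\Delta\subset A_j$ be an interval. Let $a$ equal $e^{-s}$ on $\Delta\setminus2\pi\mathbb Z$ and zero elsewhere, and put $Q=\xi(\Delta)$. Then

$$EQ=\int\bar a\,d\mu,\qquad\bar a=\sum_{k\bmod T}a(\lambda_k)\pi_k,\qquad\pi_k(\lambda)=\frac{\sin^2(T\lambda/2)}{T^2\sin^2\{(\lambda-\lambda_k)/2\}}.$$

The weights $\pi_k(\lambda)$ sum to one, and those with $\operatorname{dist}(\lambda,\lambda_k)\ge t$ sum to at most $C/(1+Tt)$. Since $A_j$ contains at most $CTh$ Fourier frequencies, $\bar a\le C\kappa_j$. Thus $EQ\le Cha_j$.

Suppose $|\Delta|\ge h/N$. One half of $\Delta$ has no multiple of $2\pi$ in its interior, and $\bar a\ge c$ on the middle third of that half. Hence $EQ\ge chb_j$. For fixed $\mu$ we also have $c/T\le EQ/h\le CT$ for large $T$, because $\int\sin^2(T\lambda/2)f\,d\lambda\to\frac12\int f>0$.

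Let $\Gamma$ be the covariance matrix of $X=(X_0,\dots,X_{T-1})^t$. We have $Q=X^tWX$, where $W$ is nonnegative definite and, by Parseval's identity, has norm at most $C/T$. Thus $Q$ is distributed as $\sum\alpha_iZ_i^2$, where the $\alpha_i$ are the eigenvalues of $W^{1/2}\Gamma W^{1/2}$ and the $Z_i$ are independent standard normal variables. Since $(\log^-x)^2$ is convex and $(\log^+x)^2\le x$,

$$E\log^2(Q/EQ)\le E(\log^-Z_1^2)^2+1<\infty.$$

This proves (10) and the final assertion.

Now let $\Delta$ have any length. Each level set of $a$ consists of a bounded number of intervals in $A_j$. For the indicator of one such interval, averaging with the weights $\pi_k$ produces an error at distance $t$ from the endpoints of at most $C/(1+Tt)$. For $t>2h$ the error is at most $Ch/(Tt^2)$. Consequently,

$$\int|\bar a-a|\,d\lambda\le CT^{-1}\{1+\log(Th)\}\le C(h/T)^{1/2}.$$

It follows that $|EQ-\int_\Delta v|\le C(h/T)^{1/2}+Ch\beta_j$, and hence that $EQ\le Ch(1+\beta_j)$.

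Let $\Gamma_\rho$ be the covariance matrix for the symmetric measure $\rho$. Since $\mu\le M\,d\lambda+\rho$,

$$\max_i\alpha_i\le C/T+\operatorname{tr}(W\Gamma_\rho)=C/T+\int\bar a\,d\rho\le C(1/T+h\beta_j).$$

Finally, $\operatorname{var}Q\le2(\max_i\alpha_i)EQ$ and $E(Q-EQ)^4\le15(\operatorname{var}Q)^2$. Thus $\|H(\lambda)^2\|$ is bounded by the right side of (11), and Minkowski's inequality completes the proof. □

We use these bounds through the inequality

$$E\delta_j\le\min(1,\|d_j^2\|)\,(1+\|D_j\|).\tag{12}$$

Observe that (10) and (11) hold trivially when $\mu_T$ is replaced by $\mu$.

### 3.3 *Consistency and the Local Rate*

Call $\lambda_0$ regular if $0<f(\lambda_0)<\infty$ and the measure $|\mu-f(\lambda_0)d\lambda|$ gives mass $o(t)$ to $[\lambda_0-t,\lambda_0+t]$ as $t\to0$. Almost every point at which $f>0$ is regular.

At a regular point, label the cells so that $\lambda_0\in A_0$, and take

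$$u=\widehat\varphi-\varphi(\lambda_0),\qquad\xi=\mu_T/f(\lambda_0),\qquad v=1.$$

By (1), Lemma 1 applies with $r=O(K/T)$. We have $\mu([\lambda_0-t,\lambda_0+t])\le Ct$ for all $t>0$. Also, $\kappa_j(\lambda)\le4h^2/\operatorname{dist}(\lambda,\lambda_0)^2$ when $\operatorname{dist}(\lambda,\lambda_0)>4h(1+|j|)$. Summation over dyadic distances from $\lambda_0$ shows that

$$a_j\le C(1+|j|)\quad\text{for all }j.\tag{13}$$

The same summation, with $f_0\equiv f(\lambda_0)$, shows that $\beta_j\to0$ for each fixed $j$. Thus, by (11),

$$\|d_j^2\|\to0\quad\text{for each fixed }j.\tag{14}$$

PROOF OF THEOREM 1. We treat $\widehat\varphi$. The proof for $\varphi_K^*$ is the same, with $\mu$ in place of $\mu_T$ and $r=0$.

By Condition 2, $\psi=\log\{1+\log^+(1/f)\}$ is integrable. Let $\lambda_0$ be a regular point that is also a Lebesgue point of $\psi$. We claim that

$$\sup_j\frac1{h(1+|j|)}\int_{A_j}|\psi-\psi(\lambda_0)|\to0.\tag{15}$$

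Given $\eta>0$, choose $\tau>0$ so that the integral of $|\psi-\psi(\lambda_0)|$ over $[\lambda_0-t,\lambda_0+t]$ is at most $\eta t$ for $t\le\tau$. If $2h(1+|j|)\le\tau$, the ratio in (15) is at most $2\eta$. For small $h$, the integral over every cell is at most $\eta\tau$, by absolute continuity and periodicity. The ratio is then at most $2\eta$ for the other values of $j$ as well. This proves (15).

Let $\Delta'\subset A_j$ have length $h/(6N)$, and let $\bar\psi$ be the mean of $\psi$ on $\Delta'$. By (15), $\bar\psi\le C+\epsilon|j|/4$ for large $T$, uniformly in $j$ and $\Delta'$. By Markov's inequality, $\log^+(1/f)\le e^{2\bar\psi}$ on at least half of $\Delta'$. Hence $\log^+(1/b_j)\le Ce^{\epsilon|j|/2}$.

It now follows from (10) and (12)–(14) that $E\delta_j\le Ce^{\epsilon|j|/2}$ and that $E\delta_j\to0$ for each $j$. Dominated convergence in (2) gives $E\omega(G_0)\to0$, which proves the first assertion.

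Suppose next that $\varphi$ is integrable. By Jensen's inequality, $\log^+(1/b_j)\le C+Ch^{-1}\int_{A_j}|\varphi|$. Apply (2) with $u=\widehat\varphi$, $\xi=\mu_T$, $v=1$ and $\lambda\in A_0$. Together with (10), this gives

$$E|\widehat\varphi(\lambda)|\le C+C\sum_je^{-\epsilon|j|}a_j^{1/2}+\frac Ch\int_{\mathbb R}e^{-\epsilon|x|/(2h)}|\varphi(\lambda+x)|\,dx.$$

The sum of $ha_j$ over a period is bounded, so the second term, as a function of $\lambda$, is bounded in $L_2[-\pi,\pi]$. The third term converges in $L_1[-\pi,\pi]$. Thus the functions $E|\widehat\varphi-\varphi|$ are uniformly integrable. Since they tend to zero almost everywhere, their integrals tend to zero. □

PROOF OF THEOREM 3. Let $\lambda_0$ be regular, take $u$, $\xi$ and $v$ as at the start of this section, and rescale so that $h=1$. We first show that $u\le C$ at any knot for which $d$ is sufficiently small on both adjacent cells.

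Let $B$ be the hat function at this knot and let $y$ be the value of $u$ there. Let $A$ be either adjacent cell, and let $z$ be the value of $u$ at its other end. Fix a small $\eta>0$. Apply (4) and (6) with a sufficiently large number of subintervals. They show that $z\ge-\eta y$, provided $d$ is small and $y$ is large. Then $u=yB+z(1-B)\ge y(B-\eta)$ on $A$. Splitting $A$ at $B=2\eta$, we get

$$\int_AB\,d\nu\le2\eta\,\nu(A)+e^{-\eta y}\xi(A)\le C(\eta+e^{-\eta y}).$$

For small $\eta$ and large $y$, this contradicts $\int B\,d\nu\ge1-r$. Hence $y\le C$.

By (4) and (6) again, $G_j\le C$ whenever $d_{j-1}$, $d_j$ and $d_{j+1}$ are sufficiently small, and $C$ does not depend on $j$. Thus (6), (14) and Lemma 1 give $\omega(G_0)\le o_P(1)+Ce^{-\epsilon R}$ for every fixed $R$. Since $R$ is arbitrary, $G_0\to0$ in probability. □

PROOF OF THEOREM 4. Choose a compact interval $U_1\subset U$ whose interior contains $U_0$. By standard spline approximation (de Boor, 1978), there is a spline $s$ on the line such that $|s|\le C$ everywhere and $|s-\varphi|\le Ch^p$ on $U_1$. Apply (2) with $u=\widehat\varphi-s$, $d\xi=e^{-s}d\mu_T$, $v=1$ and $\lambda\in A_0$.

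Let $f_0$ equal $f$ on a slightly larger compact subinterval of $U$, on its reflection and on their periodic translates. Let $f_0=0$ elsewhere. If $A_j\subset U_1$, then $\beta_j\le C/T$, $a_j\le C$ and $b_j\ge c$. On such a cell, replacing $v=f_0e^{-s}$ by $v=1$ changes $d_j$ by at most $Ch^p$. Lemma 2 and (12) therefore give $E\delta_j\le C(K/T+h^{2p})$.

Every other cell has $|j|\ge cK$. For these cells, $E\delta_j\le C\log T$ by the last assertion of Lemma 2. Summation in (2) gives the result. □

### 3.4 *Sharpness of the Condition*

From now on $m\ge3$. We use the classical link between one-sided approximation and quadrature (Bojanic and DeVore, 1966). The quadrature formula is the half-point rule of Hughes, Reali and Sangalli (2010).

Let $B$ be the centered cardinal B-spline of degree $m$, and let $\mathcal S$ be the space of functions $\sum_jc_jB(x-j-\frac12)$. Its knots are $\mathbb Z+x_*$, where $x_*=\frac12$ for odd $m$ and $x_*=0$ for even $m$. We call the even integers nodes.

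LEMMA 3. *If $s\in\mathcal S$ has compact support, then*

$$\int s=2\sum_ls(2l),\qquad\int s^2\le C\sum_l\{s(2l)^2+s'(2l)^2\}.$$

PROOF. The set $2\mathbb Z-j-\frac12$ and its reflection partition $\mathbb Z+\frac12$. Hence $\sum_lB(2l-j-\frac12)=\frac12$, which proves the identity.

Write $c_j=\int_{-\pi}^\pi\gamma(\theta)e^{i\theta(j+1/2)}d\theta$. By Poisson summation, for $r=0,1$,

$$s^{(r)}(2l)=i^r\int_{-\pi}^\pi\gamma(\theta)V_r(\theta)e^{2il\theta}d\theta,\qquad V_r(\theta)=\sum_k(-1)^k(\theta+2\pi k)^r\widehat B(\theta+2\pi k),$$

where $\widehat B(\theta)=\{2\sin(\theta/2)/\theta\}^{m+1}$. The functions $V_r$ are continuous, $V_0$ is even, $V_1$ is odd and $V_0(0)=1$. For $0<\theta\le\pi$, pairing $k$ with $-k-1$ gives

$$V_r(\theta)=\{2\sin(\theta/2)\}^{m+1}\sum_{k\ge0}(-1)^{km}\big[(2\pi k+\theta)^{r-m-1}-(-1)^r(2\pi k+2\pi-\theta)^{r-m-1}\big].$$

The bracketed terms are positive and strictly decreasing in $k$, unless $r=0$ and $\theta=\pi$. Thus $V_0>0$ on $[0,\pi)$ and $V_1>0$ on $(0,\pi]$.

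Fold the integrals onto $[0,\pi]$. The vector $(\gamma(\theta),\gamma(\theta-\pi))$ is then multiplied by a continuous $2\times2$ matrix with determinant

$$-V_0(\theta)V_1(\pi-\theta)-V_0(\pi-\theta)V_1(\theta)<0,\qquad0\le\theta\le\pi.$$

The inverse matrix is therefore bounded. The inequality follows from Parseval's identity and $\int s^2\le\sum c_j^2$. □

LEMMA 4. *There is a constant $b\ge1$ such that, for every integer $n>m+1$, some $P\in\mathcal S$ with period $2n+2m+2$ satisfies*

$$|P|\le b,\qquad P(x)\le b\operatorname{dist}(x,2\mathbb Z)^2,$$

*and $P\ge e^{-bn}$ except on a set of measure at most $b$ in each period.*

PROOF. We first construct a spline $y$ on $[0,2n]$. Start with $x^m$ if $m$ is odd and with $x^{m-1}$ if $m$ is even. For $l=0,\dots,n-1$ in turn, let $t$ and $t+1$ be the knots in $[2l,2l+2)$. Add multiples of $(x-t)_+^m$ and $(x-t-1)_+^m$ so that $y=y'=0$ at $2l+2$. This is possible in exactly one way, because the Wronskian of these two functions is nonzero at $2l+2$.

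Let $\mathbf y_l$ be the vector of derivatives of $y$ at $2l$, of orders up to $m$ for odd $m$ and up to $m-1$ for even $m$. A fixed linear map determines $y$ on $[2l,2l+2]$ from $\mathbf y_l$. By reflection, the same is true of $\mathbf y_{l+1}$. Hence $C^{-1}|\mathbf y_l|\le|\mathbf y_{l+1}|\le C|\mathbf y_l|$.

Moreover, $\sup|y|\ge c|\mathbf y_l|$ on each polynomial piece in $[2l,2l+2]$. This is clear for pieces that contain a node. For the middle piece when $m$ is odd, it holds because that piece and the equation $y(2l)=0$ determine the preceding piece linearly. Normalize so that $\max|y|=1$. Then $\sup|y|\ge e^{-Cn}$ on every piece.

A spline of degree $m$ with $k$ simple knots that vanishes on no interval has at most $m+k$ zeros, counting multiplicities (Schumaker, 1981, Chapter 4). Here $k=2n$ for odd $m$ and $k=2n-1$ for even $m$. In both cases, the prescribed zero at the origin and the $n$ double zeros exhaust this bound. Thus $y$ does not change sign, and $0\le y\le C\operatorname{dist}(x,2\mathbb Z)^2$.

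By Remez's inequality, the part of a piece on which $y$ is less than $e^{-n}$ times its supremum there has measure at most $Ce^{-n/m}$. Hence $y\ge e^{-Cn}$ on $[0,2n]$, apart from a set of bounded measure.

Extend $y$ to the line by its expansion in the B-splines that do not vanish on $(0,2n)$. The extension is supported on $[-m-1,2n+m+1]$ and is bounded by a constant $C_0$. Let $\chi$ be the sum of the B-splines supported in $[0,2n]$, and set

$$P(x)=-C_0+\sum_l(y+C_0\chi)\big(x-l(2n+2m+2)\big).$$

Then $P\le y$ on $[0,2n]$, with equality on $[m+1,2n-m-1]$, and $P\le0$ on the rest of the period. □

The next lemma shows that lowering a density on a small set can raise the fit on most of the frequency axis.

LEMMA 5. *Let $f_0$ be even, with $e^{-n}\le f_0\le1$, where $n>m+1$. Set $L=e^{3bn}$ and, for $K\ge L$, define*

$$F(\lambda)=f_0(\lambda)\exp\big[\min\{0,LP(|\lambda|/h+x_*)\}\big],\qquad|\lambda|\le\pi.$$

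*Let $g$ be the approximation $\varphi_K^*$ for $d\mu=F\,d\lambda$. The following hold, with $C$ depending only on $m$.*

(i) *$e^{-CL}\le F\le f_0$, and $F=f_0$ outside a subset of $[-\pi,\pi]$ of measure at most $C/n$.*

(ii) *$g\ge L^{2/3}/2$ outside a subset of $[-\pi,\pi]$ of measure at most $C/n$.*

(iii) *Let $\widehat\varphi$ be computed from a Gaussian series with spectral density $F$. If $n$ is fixed and Condition* 3 *holds, then $\sup_\lambda E|\widehat\varphi(\lambda)-g(\lambda)|\to0$.*

PROOF. Part (i) follows from Lemma 4. By (i), and by (2) with $d\xi=F\,d\lambda$, $v=1$ and $r=0$, we have $|g|\le CL$.

To prove (ii), use the variable $x=\lambda/h+x_*$ on the interval $\mathcal I$ corresponding to $h\le\lambda\le\pi-h$. There $z=g-LP$ agrees with a member of $\mathcal S$, and $|z|+|z'|+|z''|\le CL$.

The function $\min(0,LP)-g$ has Lipschitz constant at most $CL$. By (3), the integral of its exponential over any cell is at most $Ce^n$. The function is therefore at most $n+\log(CL)\le C_1n$. By Lemma 4,

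$$z(x)\ge-C_1n-bL\operatorname{dist}(x,2\mathbb Z)^2,\qquad x\in\mathcal I.$$

Call a node interior if it lies in $\mathcal I$ at distance at least $m+2$ from the ends. At such a node, set $z_l=z(2l)+C_1n\ge0$. Taylor's formula gives $z_l+z'(2l)t+C_2Lt^2\ge0$ for $|t|\le1$. We may take $C_2$ so large that $t=-z'(2l)/(2C_2L)$ lies in this range. It follows that

$$z'(2l)^2\le CLz_l,\qquad z(2l)^2\le CL|z(2l)|\le CL(z_l+n).\tag{16}$$

Let $s$ be the sum of those terms in the B-spline expansion of $z$ that are supported in $\mathcal I$. Then $|s|+|s'|\le CL$, and $s=z$ on $\mathcal I$ except within distance $m+1$ of the ends. Since $F\le e^{LP}$, we have $Fe^{-g}\le e^{-z}$. By Lemma 3, (1) and (3),

$$2\sum_ls(2l)=\int s\,dx=\int sFe^{-g}\,dx\le\int_{\mathcal I}z^+e^{-z}\,dx+CL\le K+CL.$$

Since $K\ge L$, the sum of $z_l$ over the interior nodes is at most $CKn$. It follows from (16) and Lemma 3 that

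$$\int s^2\,dx\le C(KnL+L^2)\le CKnL.$$

Hence $|z|>L^{2/3}/2$ on at most a fraction $CnL^{-1/3}+C/K\le C/n$ of $\mathcal I$. By Lemma 4, $LP\ge Le^{-bn}=L^{2/3}$ outside a fraction $C/n$ of $\mathcal I$. Since $g=LP+z$ and $g$ is even in $\lambda$, (ii) follows.

For (iii), take $u=\widehat\varphi-g$, $d\xi=e^{-g}d\mu_T$ and $v=Fe^{-g}$. By the two equations in (1), Lemma 1 applies with $r=O(K/T)$ and with $M=e^{CL}$, which does not depend on $T$. Apply Lemma 2 with $F$ as the comparison density. Then $\beta_j=0$, while $a_j$ and $1/b_j$ are bounded uniformly in $j$ and $T$. Thus (2) and (12) give $\sup_\lambda E\omega\{u(\lambda)\}=O(K/T)$. □

PROOF OF THEOREM 2. Set $f_0=1$ and $\eta_0=1$. Suppose that we have chosen $\eta_{k-1}>0$ and an even density $f_{k-1}\le1$ that is bounded away from zero. We apply Lemma 5 to $f_{k-1}$. Since $\log\log e^{CL}=3bn+O(1)$, the hypothesis on $\Phi$ allows us to choose $n$ so large that

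$$f_{k-1}\ge e^{-n},\qquad\frac Cn\le\min\Big(2^{-k},\frac{\eta_{k-1}}2\Big),\qquad\frac Cn\,\Phi(e^{CL})\le2^{-k},\qquad\frac{L^{2/3}}2\ge k+1.$$

Next choose $T_k$, larger than its predecessors, so that $K=K_{T_k}\ge L$ and the supremum in Lemma 5(iii) is at most $2^{-k}$. Let $f_k$ and $g_k$ be the corresponding functions $F$ and $g$, and set $\Omega_k=\{\lambda\in[-\pi,\pi]:f_k\ne f_{k-1}\}$.

Finally, choose $0<\eta_k\le\eta_{k-1}/2$ so that every even density within $L_1$ distance $\eta_k$ of $f_k$ has two properties:

(a) its approximation $\varphi_K^*$ is uniformly within 1 of $g_k$;

(b) the Gaussian law of $T_k$ observations is within $2^{-k}$, in total variation, of the law under $f_k$.

Property (a) can be achieved because $L_1$ convergence of densities gives locally uniform convergence of the concave functions $\Lambda$, and the limit has a unique maximizer. Property (b) can be achieved because the covariance matrices converge to a nonsingular limit.

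Let $f$ be the decreasing limit of the $f_k$. Then $\int|f-f_k|\le\sum_{i>k}|\Omega_i|\le\eta_k$, so (a) and (b) hold for $f$ at every stage. Almost every $\lambda$ belongs to only finitely many $\Omega_k$. At such a point, either $f=1$ or $f=f_k$ for the last $k$ with $\lambda\in\Omega_k$. Hence $f>0$ almost everywhere and, by Lemma 5(i),

$$\int_{-\pi}^\pi\Phi(1/f)\,d\lambda\le2\pi\Phi(1)+\sum_k2^{-k}<\infty.$$

Consider the Gaussian series with spectral density $f$. By (a) and Lemma 5(ii), the subset of $[-\pi,\pi]$ on which $\varphi^*_{K_{T_k}}<k$ has measure at most $2^{-k}$. By (b), Lemma 5(ii), the choice of $T_k$ and Markov's inequality, the subset on which $\widehat\varphi_{T_k}<k$ has expected measure at most $C2^{-k}$. The Borel–Cantelli lemma and Fubini's theorem complete the proof. □
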